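\documentclass[final,5p,times]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Exact representation of linear model predictive control laws for every sampled plant via HardTanh networks of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Explicit predictive control laws, and the neural networks that encode them, are intended for systems that must be sampled fast. Fast sampling puts many steps $N$ into the prediction interval, and the general bounds on the number of regions of the law and on the size of an exact network are exponential in $N$. In this paper, we show that under input constraints the growth is polynomial, for every linear plant and every fixed prediction time. We first prove that the number of times the optimal active set changes along the horizon is bounded independently of the sampling period and of the initial state. No stability, controllability or nondegeneracy assumption is used. The proof rests on a Rolle type argument for vector sequences. We then deduce that the law has polynomially many regions and is represented exactly by a HardTanh network with polynomially many neurons and $\mathcal{O}(\log N)$ layers, which for rational data can be constructed in polynomial time. For every single-input plant, and for almost every multi-input plant with box constraints and a diagonal input weight, the degree of the polynomial depends only on the number of states.
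\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent Linear model predictive control (MPC) selects its input by solving a quadratic program (QP) over the next $N$ sampling instants. The solution is a continuous piecewise affine (PWA) function of the state, with one region for each optimal active set \cite{BemMor:02}. It can therefore be computed off-line and stored, as a table or as a neural network. This is most attractive when the sampling period is too short for on-line optimization.

\medskip

\noindent However, the time over which one has to predict is set by the physics of the plant. Halving the sampling period doubles $N$, and this squares the usual bound $3^{n_uN}$ on the number of regions for $n_u$ bounded inputs. According to that bound, exact representations fail in the situation for which they were designed. We ask whether any plant really behaves in this way.

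\medskip

\noindent \textit{Related work:} Karg and Lucia \cite{KarLuc:20} and Ferlez and Shoukry \cite{FerSho:19} sized ReLU networks that reproduce an MPC law, and Chen et al.\ \cite{Che:22} gave a bound for general PWA functions that is quadratic in the number of pieces. Our starting point is the paper of Lupu and Necoara \cite{LupNec:24}. They consider input constrained MPC and represent a min-max map with $m$ affine terms and $l$ maxima by a HardTanh network with $\mathcal{O}(lm)$ neurons per output. All these bounds are expressed through the combinatorial size of the law, whose general estimate is exponential in $N$. The unfolded networks of \cite{LupNec:24} and the recent bounds of Li and You \cite{LiYou:26} avoid this quantity, but give approximations. The fact that constraints eventually become inactive \cite{ChmMan:96} does not help, since the number of steps until then also grows with the sampling rate. The relation between active sets of successive horizons is described in \cite{Mon:18,MitMon:19}.

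\medskip

\noindent The closest results concern continuous time. Bounds on the number of switchings of optimal or piecewise analytic flows go back to Brunovsk\'y \cite{Bru:80} and Sussmann \cite{Sus:82}. Non-Zeno theorems for Lipschitz PWA differential equations were proved by \c{C}aml{\i}bel, Pang and Shen \cite{CamPan:06} and, uniformly over families, by Shen \cite{She:14}. Such results do not transfer to the sampled problem by convergence. If an optimal input touches a bound tangentially, or stays on it with a zero multiplier, then a sequence arbitrarily close to it may change its active set at every step. A count of all regions has to include these initial states.

\medskip

\noindent \textit{Contributions:} We attach to every discrete-time plant a step $h$, of the order of the sampling period, and put $T=Nh$. Our main result (Theorem~\ref{th:main}) is that the optimal active set changes at most $C(1+T)$ times along the horizon. The constant depends only on the number of states, the input weight and the input set. Hence the law has at most $N^{C(1+T)}$ regions for $N\geq2$. The result holds for every plant, including unstable ones, integrators, undamped oscillators and uncontrollable reference models. It extends to terminal sets and soft state constraints.

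\medskip

\noindent We then remove $T$ from the exponent for all single-input plants and for almost all box constrained plants with a diagonal input weight (Theorem~\ref{th:exp}). Finally, we obtain exact HardTanh networks of polynomial size and logarithmic depth (Theorem~\ref{th:net}). We are not aware of an earlier polynomial bound in the sampling rate, for regions or for exact networks, that is valid for all plants. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
plants & number of regions & sec.\\
\hline
all & $\leq N^{C(1+T)}$ & 4\\
all single-input & $\leq e^{C(1+T)}N^{4n(n+1)}$ & 4.1\\
almost all, Theorem~\ref{th:exp}(b) & $\leq e^{C(1+N\tau)}\tau^{-2n^2}$ & 4.1\\
an example & $\geq \binom{N}{n}$ & 4.2\\
\hline
\end{tabular}
\caption{Bounds for $n$ states, $N\geq2$ steps and sampling period $\tau$. The exact network has $\mathcal{O}(N)$ neurons per region.}
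\label{tab}
\end{table}

\noindent \textit{Contents}. Section 2 states the problem and its optimality conditions. Section 3 proves a switching bound for general PWA recursions. Section 4 applies it to count regions, and Section 5 constructs the networks.

\section{Linear MPC for sampled plants}

\noindent As in \cite{LupNec:24}, we study the problem
\begin{align}\label{eq:mpc}
&\min_{x_t,u_t}\ \frac12\sum_{t=0}^{N-1}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)+\frac12x_N^\top Px_N\\
&\text{s.t.:}\quad x_{t+1}=Ax_t+Bu_t,\quad u_t\in\U,\quad x_0\ \text{given},\nonumber
\end{align}
where $x_t\in\R^n$, $Q,P\succeq0$, $R\succ0$ and $\U\subseteq\R^{n_u}$ is a nonempty polyhedron. Its unique solution is denoted by $\ub^*(x_0)\in\R^{Nn_u}$. Norms are Euclidean or spectral, $s_+=\max(s,0)$, and signs take values in $\{-,0,+\}$. An \emph{interval} of indices is a set of consecutive integers. The constants $C,c>0$ may change from line to line.

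\medskip

\noindent A \emph{step} of the problem is any number $h>0$ with
\begin{equation}\label{eq:h}
\|A-I\|\leq h,\qquad \|B\|\,\|Q\|^{1/2}\leq h,
\end{equation}
and we write $T=Nh$. Suppose that the plant $\dot x=A_cx+B_cu$ is sampled with period $\tau\leq1$, so that
\begin{equation}\label{eq:zoh}
A=e^{\tau A_c},\qquad B=\int_0^\tau e^{sA_c}B_c\,ds.
\end{equation}
Then $h=c_0\tau$ is a step, with $c_0$ depending only on $A_c,B_c,Q$. The same holds for the Euler discretization. Thus $T$ is a fixed multiple of the prediction time $N\tau$. Multiplying the stage cost by $\tau$ amounts to changing $P$, and none of our upper bounds on the number of regions depends on $P$.

\subsection{Active sets}

\noindent Let $F_t$ be the face of $\U$ that contains the optimal input $u_t$ in its relative interior. We identify the optimal active set with $F=(F_0,\ldots,F_{N-1})$. We denote by $m_N$ the number of sequences $F$ that occur for some $x_0\in\R^n$. This counts the regions of all dimensions in the whole state space. If $\U$ has $f$ nonempty faces, the trivial bound is $m_N\leq f^N$.

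\medskip

\noindent The one-stage solution map
\[
\varphi(y)=\arg\min_{v\in\U}\ \tfrac12v^\top Rv+y^\top v
\]
is continuous and PWA. For a face $F'$ with normal cone $\mathcal{N}_{F'}$, the set of all $y$ with $\varphi(y)\in\operatorname{relint}F'$ is $-R\operatorname{relint}F'-\mathcal{N}_{F'}$. This set is described by finitely many weak and strict linear inequalities, and $\varphi$ is affine on it. Hence there are affine functions $g_1,\ldots,g_r$, depending only on $R$ and $\U$, whose signs at $y$ determine both the face and an affine formula for $\varphi(y)$.

\subsection{Optimality conditions as a residual recursion}

\noindent A trajectory is optimal if and only if
\[
u_t=\varphi(B^\top\lambda_{t+1}),\quad \lambda_t=Qx_t+A^\top\lambda_{t+1},\quad \lambda_N=Px_N.
\]
Let $A$ be invertible, and put $w_k=(x_{N-k},h\lambda_{N-k})$ and $y_k=B^\top\lambda_{N-k}$ for $k=0:N-1$. Then $u_{N-1-k}=\varphi(y_k)$ and
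\begin{equation}\label{eq:rec}
\begin{aligned}
w_{k+1}&=w_k+h\left(\mathcal{A}w_k+\mathcal{B}\varphi(y_k)\right),\\
y_k&=\mathcal{C}w_k+h\mathcal{D}\varphi(y_k),
\end{aligned}
\end{equation}
where $\mathcal{C}=[\,0\ \ B^\top/h\,]$, $\mathcal{D}=0$ and
\[
\mathcal{A}=\begin{bmatrix}(A^{-1}-I)/h&0\\ QA^{-1}&(A^\top-I)/h\end{bmatrix},\quad
\mathcal{B}=-\begin{bmatrix}A^{-1}B/h\\ QA^{-1}B\end{bmatrix}.
\]
The term $\mathcal{D}$ is included for Remark~\ref{rem:ext}. Let $h\leq1/2$ be a step. Replacing $x$ by $x/s$ replaces $B$ by $B/s$ and $Q$ by $s^2Q$, and leaves the optimal inputs unchanged. By \eqref{eq:h} we may thus assume $\|B\|\leq h$ and $\|Q\|\leq1$. Since $\|A^{-1}\|\leq2$ and $\|A^{-1}-I\|\leq2h$, we get
\begin{equation}\label{eq:norms}
\|\mathcal{A}\|,\ \|\mathcal{B}\|,\ \|\mathcal{C}\|\leq5.
\end{equation}

\section{Switching bound for PWA residual recursions}

\noindent In this section, we bound the number of sign changes of the $g_j(y_k)$ along \eqref{eq:rec}. These functions cannot be treated separately, because each is driven by the switchings of the others, which may have a much larger amplitude. We therefore follow the direction of the vector that they form. While this direction is nearly constant, its largest coordinate does not switch, and this allows an induction on the number of functions.

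\medskip

\noindent A finite sequence $(v_k)$ in $\R^r$ is \emph{$\varepsilon$-aligned} if it is identically zero, or if all its terms are nonzero and there is a unit vector $e$ with $\|v_k/\|v_k\|-e\|\leq\varepsilon$ for all $k$. The first lemma plays the role of Rolle's theorem. A different vector version, for smooth curves, is given in \cite{KhoYak:96}.

\begin{lemma}\label{lm:rolle}
For $r\geq1$ and $0<\varepsilon\leq1$ there is $\kappa$ with the following property. If the increments of a sequence $(v_k)$ in $\R^r$ are $(\varepsilon/16)$-aligned, then its index interval splits into at most $\kappa$ intervals on which $(v_k)$ is $\varepsilon$-aligned.
\end{lemma}
\begin{pf}
A constant sequence is aligned. Otherwise, let $e$ be the unit vector associated with the increments. Fix a finite subset $\mathcal{E}$ of the ball of radius $2$ that is $(\varepsilon/8)$-dense in this ball. If $q\in\mathcal{E}$ and $|q^\top e|>\varepsilon/8$, then $q^\top v_k$ is strictly monotone, so its sign changes at most twice. Cut the interval at all these changes. Since $e^\top v_k$ is strictly increasing, at most one $v_k$ is zero, and we make its index a separate interval. This gives at most $2|\mathcal{E}|+3$ intervals.

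Suppose that one of them contains two terms whose directions $a,b$ satisfy $\|a-b\|>\varepsilon$. For $q_0=(a-b)/\|a-b\|$ we have $q_0^\top a>\varepsilon/2$ and $q_0^\top b<-\varepsilon/2$. One of the vectors $q_1=q_0\pm\varepsilon e/3$ has $|q_1^\top e|\geq\varepsilon/3$. Choose $q\in\mathcal{E}$ within $\varepsilon/8$ of it. Then $|q^\top e|>\varepsilon/8$ and $\|q-q_0\|<\varepsilon/2$. So $q^\top a>0>q^\top b$, which contradicts the choice of the cuts. \qed
\end{pf}

\noindent Fix $\Gamma\geq1$. A \emph{chain of order $d$} is a sequence $z_k=(z^1_k,\ldots,z^d_k)$, $k=0:K$, with blocks $z_k^i\in\R^r$, such that
\begin{equation}\label{eq:chain}
\|z^i_{k+1}-z^i_k-hz^{i+1}_k\|\leq\Gamma h\|z^1_k\|,\quad i=1:d,\ k<K,
\end{equation}
where $z^{d+1}=0$. The essential point is that the errors are controlled by the first block alone. We lower the order of a chain by a block version of the classical reduction behind P\'olya's mean value theorem \cite{Pol:22}.

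\begin{lemma}\label{lm:chain}
For all $d,r,\Gamma$ and $0<\varepsilon\leq1$ there are $\delta>0$ and $\kappa$, independent of $h$, with the following property. For every chain of order $d$ with $Kh\leq\delta$, the set $\{0,\ldots,K\}$ splits into at most $\kappa$ intervals on which $z^1$ is $\varepsilon$-aligned.
\end{lemma}
\begin{pf}
We use induction on $d$. For $d=0$ our convention gives $z^1=0$. Let $d\geq1$. By \eqref{eq:chain} there are matrices with $\|E_k^i\|\leq\Gamma$ such that
\[
z^i_{k+1}=z^i_k+h\left(z^{i+1}_k+E^i_kz^1_k\right).
\]
Let $Y_k=(Y^1_k;\ldots;Y^d_k)$ be the $dr\times r$ matrix solution of this linear recursion with $Y_0=(I;0;\ldots;0)$. Then
\[
\|Y_k-Y_0\|\leq\theta:=e^{(1+d\Gamma)\delta}-1,
\]
and we choose $\delta$ so that $\theta\leq\varepsilon/128$. Define
\[
v_k=(Y^1_k)^{-1}z^1_k,\qquad \tilde z^i_k=z^{i+1}_k-Y^{i+1}_kv_k\quad(i<d),
\]
and $\tilde z^d=0$. Thus $z_k=Y_kv_k+(0,\tilde z_k)$. Apply one step of the recursion to this identity. The matrices $E^i_k$ do not act on the second summand, whose first block is zero. We obtain
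\begin{align}
v_{k+1}-v_k&=h(Y^1_{k+1})^{-1}\tilde z^1_k,\label{eq:v}\\
\tilde z^i_{k+1}&=\tilde z^i_k+h\tilde z^{i+1}_k-hY^{i+1}_{k+1}(Y^1_{k+1})^{-1}\tilde z^1_k.\nonumber
\end{align}
As $\theta/(1-\theta)\leq\Gamma$, the sequence $\tilde z$ is a chain of order $d-1$. After decreasing $\delta$, the induction hypothesis gives boundedly many intervals on which $\tilde z^1$ is $(\varepsilon/64)$-aligned.

Multiplication by $Y^1_k$ or by its inverse moves the direction of a nonzero vector by at most $2\theta\leq\varepsilon/64$. By \eqref{eq:v}, the increments of $v$ are $(\varepsilon/32)$-aligned on each of these intervals. Lemma~\ref{lm:rolle} splits each into boundedly many intervals on which $v$ is $(\varepsilon/2)$-aligned. On these, $z^1=Y^1v$ is $\varepsilon$-aligned. \qed
\end{pf}

\noindent Chains arise from the Cayley--Hamilton theorem. Suppose that
\begin{equation}\label{eq:pert}
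\omega_{k+1}=\omega_k+h(Z\omega_k+\rho_k),\qquad\omega_k\in\R^d,
\end{equation}
and let $s^d+a_1s^{d-1}+\cdots+a_d$ be the characteristic polynomial of $Z$. Put $Z_1=I$ and $Z_{i+1}=Z_iZ+a_iI$, so that $Z_{d+1}=0$. For any matrix $G$ with $d$ columns, the vectors $z^i_k=GZ_i\omega_k$ satisfy
\begin{equation}\label{eq:obs}
z^i_{k+1}=z^i_k+h\left(z^{i+1}_k-a_iz^1_k+GZ_i\rho_k\right).
\end{equation}
If $\|Z\|,\|G\|\leq C$ and $\|\rho_k\|\leq C\|G\omega_k\|$, they form a chain with first block $G\omega_k$, and $\Gamma$ depends only on $C$ and $d$. No observability of $(Z,G)$ is needed.

\medskip

\noindent The next lemma supplies the required bound on $\rho_k$. For the rest of this section, $\varphi$ is any continuous map between Euclidean spaces that is affine on each set where the signs of the affine functions $g_1,\ldots,g_r$ are fixed. Such a map is globally Lipschitz. We write $g_J=(g_j)_{j\in J}$. We use Hoffman's bound \cite{Hof:52}: the distance to the solution set of a consistent system of linear equations and weak inequalities is at most a constant times the norm of the violation.

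\begin{lemma}\label{lm:model}
Let $J\subseteq\{1,\ldots,r\}$, and let $\Omega\neq\emptyset$ be obtained by prescribing the signs of all $g_j$ with $j\notin J$. Then there are an affine map $L$ and a constant $C$ such that
\[
\|\varphi(y)-L(y)\|\leq C\|g_J(y)\|\qquad\forall y\in\Omega.
\]
\end{lemma}
\begin{pf}
The closure $\bar\Omega$ and its image $g_J(\bar\Omega)$ are closed polyhedra. So $\|g_J\|$ attains its minimum over $\bar\Omega$ at some point $y_*$. Let $\Omega_*=\{y\in\bar\Omega:\ g_J(y)=g_J(y_*)\}$. No $g_j$ takes both positive and negative values on this convex set, hence all signs are constant on its relative interior. By continuity, $\varphi$ agrees on $\Omega_*$ with an affine map $L$. Since $\varphi-L$ is Lipschitz, Hoffman's bound gives for $y\in\Omega$
\[
\|\varphi(y)-L(y)\|\leq C\|g_J(y)-g_J(y_*)\|\leq2C\|g_J(y)\|.
\]
This is the claim. \qed
\end{pf}

\begin{theorem}\label{th:switch}
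Let $(w_k,y_k)$, $k=0:K$, satisfy \eqref{eq:rec} with $h>0$ and matrices $\mathcal{A},\mathcal{B},\mathcal{C},\mathcal{D}$ of norm at most $\Gamma_0$. Then the sign vector of $(g_1(y_k),\ldots,g_r(y_k))$ changes at most $C(1+Kh)$ times. The constant $C$ depends only on $\varphi$, the $g_j$, $\Gamma_0$ and the dimension of $w$.
\end{theorem}
\begin{pf}
We may assume that $h$ is below any fixed $h_0>0$, since otherwise $K\leq Kh/h_0$. Put $\varepsilon=1/(3\sqrt r)$ and $\omega_k=(w_k,1)$.

Let $J\neq\emptyset$, and consider an interval on which the signs of all $g_j(y_k)$ with $j\notin J$ are constant. By Lemma~\ref{lm:model}, on this interval $\varphi(y_k)=L(y_k)+\xi_k$ with $\|\xi_k\|\leq C\|g_J(y_k)\|$. Insert this in the second equation of \eqref{eq:rec} and solve for $y_k$, which is possible for small $h$. We find that $y_k$ is a linear function of $\omega_k$, of bounded norm, up to an error of size at most $Ch\|\xi_k\|$. Hence there are bounded matrices $Z$ and $G$ such that \eqref{eq:pert} holds with
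\[
\|\rho_k\|\leq C\|g_J(y_k)\|,\quad \|g_J(y_k)-G\omega_k\|\leq Ch\|g_J(y_k)\|.
\]
For small $h_0$ this implies
\begin{equation}\label{eq:close}
\|\rho_k\|\leq C\|G\omega_k\|,\quad \|g_J(y_k)-G\omega_k\|\leq\varepsilon\|G\omega_k\|.
\end{equation}
There are finitely many choices of $J$ and of the prescribed signs, so the constants can be taken common to all of them.

By \eqref{eq:obs}, $G\omega_k$ is the first block of a chain. Lemma~\ref{lm:chain} gives $\delta$ and $\kappa$, again common to all choices, such that an interval of diameter at most $\delta/h$ splits into at most $\kappa$ parts on which $G\omega_k$ is $\varepsilon$-aligned. Consider one part. If $G\omega_k$ vanishes on it, then so does $g_J(y_k)$, by \eqref{eq:close}. Otherwise $g_J(y_k)/\|G\omega_k\|$ stays within $2\varepsilon$ of a unit vector. This vector has a coordinate of modulus at least $1/\sqrt r>2\varepsilon$. In both cases some $g_j(y_k)$ with $j\in J$ has constant sign on the part, and there we can remove $j$ from $J$.

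Start with $J=\{1,\ldots,r\}$ and repeat this $r$ times. Every interval of diameter at most $\delta/h$ splits into at most $\kappa^r$ intervals with a constant sign vector. Finally, $\{0,\ldots,K\}$ splits into at most $1+Kh/\delta$ intervals of such diameter. \qed
\end{pf}

\section{Number of regions of MPC laws}

\noindent We can now prove the main result.

\begin{theorem}\label{th:main}
There is a constant $C$, depending only on $n$, $R$ and $\U$, such that the following holds for all $A,B,Q,P,N$ and every step $h$, with $T=Nh$.
\begin{enumerate}
\item[(a)] For every $x_0\in\R^n$, we have $F_t\neq F_{t+1}$ for at most $C(1+T)$ values of $t$.
\item[(b)] The number of optimal active sets satisfies
\[
m_N\leq\left(2+\frac{N}{1+T}\right)^{C(1+T)}.
\]
\end{enumerate}
In particular, for every continuous-time plant and every fixed prediction time, $m_N$ is bounded by a polynomial in $N$.
\end{theorem}
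\begin{pf}
If $h>1/2$, then $N<2T$ and (a) is trivial. Otherwise (a) follows from \eqref{eq:rec}, \eqref{eq:norms} and Theorem~\ref{th:switch}, because the signs of the $g_j(y_k)$ determine $F_{N-1-k}$.

For (b), let $S=C(1+T)$ be the bound in (a), with $C\geq3$. If $S>N$, then $m_N\leq f^S$. Otherwise we choose the instants of change and the faces between them:
\[
m_N\leq f^{S+1}\sum_{j\leq S}\binom Nj\leq f^{2S}\left(\frac{eN}{S}\right)^S\leq f^{2S}\left(\frac N{1+T}\right)^S.
\]
Both cases give (b) after enlarging $C$. \qed
\end{pf}

\noindent If instead $h$ is fixed and $N\to\infty$, part (b) gives
\[
\limsup_{N\to\infty}\ m_N^{1/N}\leq(2+1/h)^{Ch}.
\]
The right-hand side tends to $1$ as $h\to0$, uniformly over all plants.

\begin{remark}\label{rem:ext}
The proof does not use the terminal condition. A polyhedral terminal constraint only adds a normal vector to $\lambda_N$, so Theorem~\ref{th:main} remains true for the input faces, over all feasible $x_0$. One may also add a soft constraint $\frac12\|(Ex_t-b)_+\|^2$ to the stage cost, provided that $h\geq\|B\|\|E\|$. To see this, append $Ex_t$ to $y=B^\top\lambda_{t+1}$ and $(Ex_t-b)_+$ to $\varphi(y)$. The scaling of Section 2.2 can be chosen so that $\|E\|\leq1$. Since $Ex_t=EA^{-1}x_{t+1}-EA^{-1}Bu_t$, we again obtain \eqref{eq:rec} with bounded matrices. The bounds then also cover the signs of $Ex_t-b$, with $C$ depending in addition on $b$.
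\end{remark}

\subsection{Exponents independent of the prediction time}

\noindent Theorem~\ref{th:main} lets the switching instants vary independently, although they are functions of only $n$ parameters. To exploit this, we show that a scalar chain is rarely close to zero.

\begin{lemma}\label{lm:small}
For all $d\geq1$ and $\Gamma$ there are $\delta,c>0$ and $\kappa$ with the following property. For every chain of order $d$ with $r=1$, $h\leq1$, $Kh\leq\delta$ and $z_0\neq0$, at most $\kappa$ indices satisfy $|z_k^1|\leq ch^{d-1}\|z_0\|$.
\end{lemma}
\begin{pf}
We use induction on $d$ and the notation of the proof of Lemma~\ref{lm:chain}. Note that $z_0=(v_0,\tilde z_0)$. Take $\delta\leq1/8$ so small that $1/2\leq Y^1_k\leq2$ and $\|\tilde z_k\|\leq2\|\tilde z_0\|$.

Suppose first that $\|\tilde z_0\|\leq|v_0|$, which always holds for $d=1$. By \eqref{eq:v}, $|v_k-v_0|\leq4\delta|v_0|\leq|v_0|/2$. Hence $|z^1_k|\geq\|z_0\|/8$ for all $k$.

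Otherwise $\|\tilde z_0\|\geq\|z_0\|/2$. Apply the induction hypothesis, with constant $\tilde c$, and Lemma~\ref{lm:chain} to $\tilde z$. After removing boundedly many indices, we are left with boundedly many intervals on which $\tilde z^1$ has constant sign and modulus above $\tilde ch^{d-2}\|z_0\|/2$. On each of them $v$ is monotone, with increments of modulus above $\tilde ch^{d-1}\|z_0\|/4$. So each contains at most one index with $|v_k|\leq\tilde ch^{d-1}\|z_0\|/8$. Since $|v_k|\leq2|z^1_k|$, we can take $c=\min(1/9,\tilde c/16)$. \qed
\end{pf}

\noindent We combine this with a covering argument, of a kind familiar from piecewise affine dynamics \cite{Buz:01}. Let a finite array of reals depend on a parameter in a set $\Xi$, with every entry $\Lambda$-Lipschitz. Suppose that for each parameter at most $\kappa$ entries have modulus at most $\alpha$. The remaining entries keep their signs within distance $\alpha/\Lambda$. Therefore
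\begin{equation}\label{eq:net}
\#\{\text{sign arrays}\}\leq3^\kappa\,\#\Xi_0
\end{equation}
for every $(\alpha/\Lambda)$-dense subset $\Xi_0$ of $\Xi$.

\begin{theorem}\label{th:exp}
(a) Let $n_u=1$ and $\U=[\underline u,\overline u]$. There is $C$, depending only on $n$, $R$ and $\U$, such that for every plant and every step $h$,
\[
m_N\leq e^{C(1+T)}N^{4n(n+1)}.
\]
(b) Let $Q\succ0$, let $R$ be diagonal, and let $\U$ be a bounded box with $0$ in its interior. For Lebesgue almost every $(A_c,B_c)$ there is $C$ such that the sampled plants \eqref{eq:zoh} satisfy, for all $\tau\leq1$, $N$ and $P$,
\[
m_N\leq e^{C(1+N\tau)}\tau^{-2n^2}.
\]
\end{theorem}
\begin{pf}
Throughout, $d=2n+1$ and $\omega_k=(w_k,1)$. The vector $\omega_0=(x_N,hPx_N,1)$ lies in a subspace of dimension $n+1$.

(a) Replacing $h$ by $\max(h,1/N)$, we may assume $1/h\leq N$. We may also assume that $h$ is small, as otherwise $3^N\leq e^{CT}$. The upper bound is active exactly when $s_k=-y_k/R-\overline u\geq0$. With $\gamma=\overline u-\underline u$ we have
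\[
\varphi(y_k)=\overline u+\psi(s_k,\gamma),\quad \psi(s,\gamma)=\max(\min(s,0),-\gamma).
\]
Write $s_k=G\omega_k$ and apply \eqref{eq:obs} with $\rho_k=(\mathcal{B},0)\psi(s_k,\gamma)$. We get $z^1_k=s_k$ and the closed recursion
\[
z^i_{k+1}=z^i_k+h\left(z^{i+1}_k-a_iz^1_k+b_i\psi(z^1_k,\gamma)\right),
\]
whose coefficients are bounded and independent of $x_0$. Since $|\psi(s,\gamma)|\leq|s|$, this is a chain for every $\gamma\geq0$, and
\[
\Lambda^{-1}\|z_0\|\leq\|z_k\|\leq\Lambda\|z_0\|,\qquad\Lambda=e^{C(1+T)}.
\]
Moreover, $z_k$ is a positively homogeneous and $\Lambda$-Lipschitz function of $(z_0,\gamma)$.

The case $z_0=0$ gives a single sign sequence. In the other cases we rescale $(z_0,\gamma)$ so that $\|z_0\|=1$. We then replace $\gamma$ by $\min(\gamma,\Lambda)$, which does not change the trajectory because $|z_k^1|\leq\Lambda$. The parameter now lies in the product $\Xi$ of $[0,\Lambda]$ and a unit sphere of dimension at most $n$. Apply Lemma~\ref{lm:small} on $1+T/\delta$ intervals or fewer. It shows that at most $C(1+T)$ indices have $|s_k|\leq\alpha:=ch^{2n}/\Lambda$. The set $\Xi$ has an $(\alpha/\Lambda)$-dense subset with at most $e^{C(1+T)}h^{-2n(n+1)}$ points. By \eqref{eq:net}, $(s_k)$ has at most $e^{C(1+T)}N^{2n(n+1)}$ sign sequences. The same holds for the lower input bound, and we multiply the two counts.

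(b) We use \eqref{eq:rec} with $h=\tau$, without rescaling the state, and write $T=N\tau$. As before we may assume that $\tau$ is small. Then the matrices in \eqref{eq:rec} are bounded in terms of the plant. Here $\varphi(y)$ is the componentwise saturation of $-R^{-1}y$. Its switching functions are $-y^{(j)}/R_{jj}-\beta$, where $\beta\neq0$ is one of the bounds on input $j$. Each has the form $G\omega$ for a row vector $G$.

For a fixed sign vector, $\varphi(y)=-DR^{-1}y+p$, with a diagonal $0/1$ matrix $D$ and a constant vector $p$. Then $\omega_{k+1}=(I+\tau Z)\omega_k$. As $\tau\to0$, the pair $(Z,G)$ tends to
\[
\begin{bmatrix}-A_c&B_cDR^{-1}B_c^\top&-B_cp\\ Q&A_c^\top&0\\0&0&0\end{bmatrix},\quad
\begin{bmatrix}0&-\dfrac{e_j^\top B_c^\top}{R_{jj}}&-\beta\end{bmatrix}.
\]
We claim that these finitely many limit pairs are all observable for almost every $(A_c,B_c)$. The determinant of each observability matrix is a polynomial in $(A_c,B_c)$, so one observable instance suffices. Choose coordinates with $Q=I$. Take $A_c=\operatorname{diag}(1,\ldots,n)$ and all entries of $B_c$ equal to $\theta$, and multiply the first $2n$ coordinates of $\omega$ by $\theta$. The row vector becomes $(0,-\mathbf{1}^\top/R_{jj},-\beta)$, and the two blocks containing $B_c$ become $\mathcal{O}(\theta^2)$. At $\theta=0$ the matrix has the simple eigenvalues $l,-l$ $(l=1:n)$ and $0$, with eigenvectors $(0,e_l,0)$, $(-2le_l,e_l,0)$ and $(0,0,1)$. The row vector annihilates none of them. So the pair is observable for small $\theta\neq0$, which proves the claim.

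Fix such a plant. For small $\tau$, the vectors of \eqref{eq:obs} satisfy $\|z_k\|\geq c\|\omega_k\|$ for every pair $(Z,G)$. Let the last coordinate of $\omega$ multiply the input bounds. The recursion for $\omega$ is then positively homogeneous, and we normalize $\|\omega_0\|=1$. With $\Lambda=e^{C(1+T)}$, each $G\omega_k$ is $\Lambda$-Lipschitz in $\omega_0$, and $\|\omega_k\|\geq1/\Lambda$. By Theorem~\ref{th:switch}, the horizon splits into at most $C(1+T)$ intervals of diameter at most $\delta/\tau$ with a constant sign vector. On each we apply Lemma~\ref{lm:small} to every $G$, with $\rho_k=0$. Thus at most $C(1+T)$ of the numbers $G\omega_k$ have modulus at most $\alpha:=c\tau^{2n}/\Lambda$. Since $\omega_0$ ranges over a subset of an $n$-dimensional unit sphere, \eqref{eq:net} gives the result. \qed
\end{pf}

\subsection{A lower bound}

\noindent The degree of the polynomial must grow with the number of states, even for stable single-input plants.

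\begin{proposition}
Let $A_c=-\operatorname{diag}(1,\ldots,n)$, $B_c=\mathbf{1}$, $Q=0$, $P\succ0$, $R=1$ and $\U=[-1,1]$. For every $\tau>0$, the plant \eqref{eq:zoh} has $m_N\geq\sum_{j=0}^n\binom Nj$.
\end{proposition}
\begin{pf}
Running the optimality conditions backwards shows that every $\lambda_N\in\R^n$ belongs to some initial state. We have $y_k=\sum_lB_le^{-l\tau k}\lambda_{N,l}$ with all $B_l\neq0$, and the upper bound is active exactly when $y_k\leq-1$. A nonzero combination of $j$ distinct real exponentials has at most $j-1$ real zeros. Applying this with $j=n$ and $j=n+1$ shows that the $N$ hyperplanes $\{\lambda_N:y_k=-1\}$ are in general position. They cut $\R^n$ into $\sum_{j\leq n}\binom Nj$ open cells, and different cells carry different active sets. \qed
\end{pf}

\section{HardTanh networks of polynomial size for exact representation of MPC laws}

\noindent Following \cite{LupNec:24}, a HardTanh network (\texttt{HTNN}) is a feed-forward network in which each neuron applies
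\[
\eta(s,\underline\gamma,\overline\gamma)=\min(\overline\gamma,\max(s,\underline\gamma)),
\]
with its own levels, to an affine function of the previous layer. On a compact domain, suitable levels turn a neuron into the identity or into $s\mapsto s_+$. To assemble the regions we use an exact penalty, which keeps the size linear in $m_N$.

\begin{theorem}\label{th:net}
For every problem \eqref{eq:mpc} and every compact set $\X\subset\R^n$, the map $\ub^*$ is represented exactly on $\X$ by a \texttt{HTNN} with at most $\lceil\log_2m_N\rceil+4$ layers and $\mathcal{O}(Nm_N)$ neurons and nonzero weights. Consequently, for $N\geq2$,
\begin{align*}
&\text{number of layers}\leq C(1+T)\log N,\\
&\text{number of neurons and nonzero weights}\leq N^{C(1+T)},
\end{align*}
where $C$ depends only on $n$, $R$ and $\U$. If $n,R,\U$ and a bound on $T$ are fixed, the data are rational and $\X$ is a rational polytope, then the network can be constructed in time polynomial in $N$ and the encoding length of the data.
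\end{theorem}
\begin{pf}
For each optimal active set $F$, let $\ell_F(x)$ minimize the cost with initial state $x$ over the affine hull of $F_0\times\cdots\times F_{N-1}$. This is an affine function of $x$, and so is the gradient of the cost with respect to the inputs at $\ell_F(x)$. Let $\mathcal{R}_F$ be the set of $x$ such that, for every $t$, the $t$th block of $\ell_F(x)$ lies in $\U$ and the $t$th block of the negative gradient lies in $\mathcal{N}_{F_t}$. This is a nonempty polyhedron defined by $\mathcal{O}(N)$ affine inequalities $p_{F,j}(x)\leq0$. By the optimality conditions, $\ub^*=\ell_F$ on $\mathcal{R}_F$, and the sets $\mathcal{R}_F$ cover $\R^n$.

Put $V_F(x)=\sum_j(p_{F,j}(x))_+$. The map $\ub^*-\ell_F$ is Lipschitz and vanishes on $\mathcal{R}_F$. By Hoffman's bound, there is $\mu$ with $\|\ub^*(x)-\ell_F(x)\|\leq\mu V_F(x)$ for all $F$ and $x$. Hence, componentwise,
\begin{equation}\label{eq:max}
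\ub^*(x)=\max_F\left(\ell_F(x)-\mu V_F(x)\mathbf{1}\right).
\end{equation}
Indeed, no term exceeds $\ub^*(x)$, and a term with $x\in\mathcal{R}_F$ equals it.

The first layer computes all $(p_{F,j}(x))_+$ and the second all $V_F(x)$, while both pass on a copy of $x$. The third computes the $Nn_um_N$ scalar terms in \eqref{eq:max}. The maxima are taken by binary trees based on $\max(a,b)=a+(b-a)_+$, as in \cite[Lemma 3]{LupNec:24}, followed by an output layer. This gives the stated size, and Theorem~\ref{th:main} gives the bounds in terms of $N$ and $T$.

To list the active sets we extend the horizon one step at a time, as in \cite{Mon:18,MitMon:19}. The tail of an optimal sequence is optimal. So every active set of horizon $j+1$ arises by putting one of $f$ faces in front of an active set of horizon $j$. A candidate occurs if and only if its optimality conditions, with $u_t\in\operatorname{relint}F_t$, are solvable in the initial state and the inputs. This is a rational system of weak and strict linear inequalities of polynomial size, and it is decided by linear programming. We solve at most $f\sum_{j<N}m_j$ such systems, where $m_0=1$, and Theorem~\ref{th:main} applies to every $m_j$. The functions $\ell_F$ and $p_{F,j}$ are found by rational linear algebra. Finally, the Lipschitz and Hoffman constants above are bounded in terms of subdeterminants \cite[Chapter 10]{Sch:86}. So $\mu$ and the inactive saturation levels can be taken as powers of two, up to sign, of polynomial bit length. \qed
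\end{pf}

\begin{remark}
Under the hypotheses of Theorem~\ref{th:exp}, and for any fixed prediction time, the network has $\mathcal{O}(N^{4n(n+1)+1})$ neurons in case (a) and $\mathcal{O}(N^{2n^2+1})$ in case (b). Its architecture does not depend on $\X$, which affects only the saturation levels. Since only positive parts and identities are used, ReLU networks of the same order of size represent $\ub^*$ on all of $\R^n$.
\end{remark}

\section{Conclusions}

\noindent In this paper we have shown that faster sampling cannot cause exponential growth of an input constrained linear MPC law. For every plant, the number of changes of the active set is controlled by the prediction time alone. At a fixed prediction time this yields polynomially many regions and exact HardTanh networks of polynomial size and logarithmic depth. The constants in our proofs grow quickly with the dimensions and are not meant as numerical estimates. Hard state constraints along the horizon are not covered. It also remains open whether the exponent can be made independent of $T$ for every multi-input plant, and where the best exponent for single-input plants lies between $n$ and $4n(n+1)$.

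\end{document}
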